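# OPTIMAL SAMPLE BUDGETS FOR CERTIFIED IN-CONTEXT POLICY IMPROVEMENT WITHOUT PROBES OR A SCORE MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many noisy training examples and deployment transitions a structured softmax Transformer needs to return a certified $\epsilon$-optimal policy. Anonymous (2027) proved $O(\epsilon^{-2})$ bounds using designed probes, sharply concentrated attention, and known mixing constants. For the same block and teacher, we remove these three requirements and obtain optimal leading terms in both budgets. Near the teacher, the limiting policy depends on the learned weights only through one scalar, their effective discount. For rewards bounded by one and any input law that identifies the teacher, order $\sigma^2v(1-\gamma)^{-4}\epsilon^{-2}\log(1/\delta)$ examples suffice beyond an $\epsilon$-independent threshold. Here $\sigma$ bounds the label noise and $v$ is an explicit inverse information for that scalar. Ordinary trajectories give such a law. A lower bound matches this budget for every such law as $\epsilon\to0$. With $n$ state–action pairs and coverage $\mu_0$, deployment takes order $\mu_0^{-1}(1-\gamma)^{-3}\epsilon^{-2}\log(n/\delta)$ transitions plus a hitting-time term, and this rate is minimax optimal. Every positive teacher score is allowed, the block is called $O(\log(1/\epsilon))$ times, and the certificate is valid under arbitrary behavior.

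## 1 INTRODUCTION

An in-context reinforcement learner draws on two samples. Pretraining examples teach it an update rule, and a trajectory tells it about the current task. How large must each sample be for the frozen network to produce a good policy?

Anonymous (2027, Theorem 4.1) gave an end-to-end answer for a softmax block distilled from a temporal-difference (TD) teacher. That theorem trains on synthetic probes and discards all other examples. It requires the teacher's attention to satisfy a score margin that depends on the coverage of the future task. Its deployment budget grows as $(1-\gamma)^{-10}$, and its lower bound matches only the exponent of $\epsilon$ in that budget.

Much of the loss comes from charging the block's worst-case error at every call. But attention acts only as a preconditioner, so errors in the scores do not move the fixed point. An error in the reward coefficient rescales all values and leaves greedy actions unchanged. What remains is the ratio of the two value coefficients, which sets the discount at which the block plans. This ratio is the only quantity whose accuracy must improve as $\epsilon$ decreases.

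**Our Contributions.** We keep the architecture, teacher, label model, and sampling law of Anonymous (2027). We change the training schedule and the way the outer loop fills the context.

**Optimal training cost without probes.** For every identifying input law, gradient descent on the plain squared loss, restarted over a grid of the three coefficients, attains a sample budget that we show is asymptotically optimal for that law.

**Policy improvement at every positive score.** On a context with equally many tokens per state–action pair, the learned block converges geometrically without a score margin. One checkpoint therefore serves all coverage levels.

**An optimal deployment budget with a certificate.** The trained block attains the minimax deployment rate, including its logarithm. Its certificate uses no coverage, mixing, or noise constants.

## 2 RELATED WORK

Table 1 compares our theorem with the closest earlier result.

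| | Anonymous (2027) | This work |
|---|---|---|
| Training inputs | designed probes of mass $p_{\min}$ | any identifying law |
| Teacher score | $e^\tau\gtrsim 1/(\mu_0(1-\gamma))$ | any $\tau>0$ |
| Examples, with probes | $\dfrac{\sigma^2n^2}{p_{\min}\mu_0^4(1-\gamma)^{12}\epsilon^2}$ | $\dfrac{\sigma^2}{np_{\min}(1-\gamma)^2\epsilon^2}$ |
| Transitions | $\dfrac{\lvert\mathcal S\rvert}{\mu_0^2(1-\gamma)^{10}\epsilon^2}$ | $\dfrac1{\mu_0(1-\gamma)^3\epsilon^2}$ |
| Calls to the block | $O(\log^2(1/\epsilon))$ | $O(\log(1/\epsilon))$ |
| Certificate needs coverage and mixing | yes | no |
| Lower bounds match | exponent of $\epsilon$ in deployment | both leading terms |

Table 1: The sample rows show leading terms for unit rewards, without logarithms. The earlier entries follow from equations (6), (14), (37), (44), and (69) of that paper.

**Attention constructions and training.** Wang et al. (2025) realize TD with linear attention. Xie et al. (2026) realize it with softmax attention and prove convergence under a contraction condition. Liang & Lai (2026) and Mo et al. (2026) prove local convergence of teacher imitation for SARSA and soft Q-learning. Sui et al. (2026) bound the returned-policy error of a constructed softmax decoder, using balanced fresh samples and a one-step critic. None of these works determines the number of pretraining examples needed for a given policy accuracy.

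**Optimization tools.** Our treatment of the scores uses the classical pseudolinearity of linear-fractional functions (Martos, 1964). Hardt et al. (2018) exploit a similar ratio of denominators when learning linear systems. Our local analysis is a finite-sample form of nonlinear least-squares theory (Jennrich, 1969).

**Planning from samples.** Sutton (1988) showed that batch TD solves the empirical model. Rank-one corrections of value iteration appear in Bertsekas (1995) and Lee et al. (2024), and planning at the wrong discount in Jiang et al. (2015). The $(1-\gamma)^{-3}$ rate for empirical planning is due to Azar et al. (2013), Agarwal et al. (2020), and Li et al. (2020). Zurek & Chen (2026) obtained the sharp logarithm. We import their theorem and claim no new rate for tabular planning. Our contribution to deployment is that a noisily trained softmax block attains that rate.

## 3 SETUP AND ALGORITHM

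Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $0<\gamma<1$ and rewards bounded in absolute value by $R$. Put $B=R/(1-\gamma)$ and index the state–action pairs by $[n]$, $n\ge2$. The gap of a policy is $D(\pi)=\|V^\star-V^\pi\|_\infty\le2B$.

Let $X_t=(S_t,A_t)$, and let $\mathcal H_t$ contain the pretraining data and the trajectory through $X_t$. The sampling law is

$$\mathbb E[R_{t+1}\mid\mathcal H_t]=r(X_t),\qquad \mathbb P(S_{t+1}=s'\mid\mathcal H_t)=P(s'\mid X_t).\tag{1}$$

Unsubscripted norms are Euclidean or the associated operator norms.

### 3.1 The softmax block, its training, and its deployment

An input $U=(\mathcal D,Q)$ consists of a nonempty record $\mathcal D=\{(x_t,R_{t+1},y_t)\}_t$ with $x_t,y_t\in[n]$ and $|R_{t+1}|\le R$, and a memory $Q\in[-B,B]^n$. The block computes

$$G_\theta(U)(x)=Q(x)+\sum_tw^A_t(x)\big[c_rR_{t+1}+c_pQ(x_t)+c_sQ(y_t)\big],\qquad w_t^A(x)=\frac{e^{A_{x,x_t}}}{\sum_{t'}e^{A_{x,x_{t'}}}}.\tag{2}$$

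At deployment it is followed by clipping $\Pi_B$ to $[-B,B]^n$. Anonymous (2027, Proposition B.1) implements this map with two attention sublayers.

The parameter $\theta=(A,c)$ lies in the box $\Theta$ given by $A_{xn}=0$, $|A_{xu}|\le M_A$, and $c\in[-C,C]^3$. Its dimension is $p=n(n-1)+3$. For $0<\tau<M_A$ and $C>1$, the teacher $\theta^\star$ is

$$A^\star_{xu}=\tau\mathbf 1\{x=u\}-\tau\mathbf 1\{x=n\},\qquad c^\star=(1,-1,\gamma).$$

**Effective discount.** Define $\gamma(\theta)=-c_s/c_p$, and define $g\in\mathbb R^p$ by $g^\top\theta=\gamma c_p+c_s$. Then

$$\gamma(\theta)-\gamma=\frac{g^\top(\theta-\theta^\star)}{-c_p}.\tag{3}$$

We also use the constants

$$\beta=\frac{e^\tau-1}{e^\tau+n-1},\qquad\omega=\frac{\beta(1-\gamma)}2,\qquad\nu=\frac\omega{16},\qquad\varrho_0=\min\Big\{\frac\gamma2,\frac{\omega^2}{36}\Big\}.$$

**Training.** Both stages use the loss $\mathcal L(\theta)=\frac1{2N}\sum_{i\le N}\|G_\theta(U_i)-Y_i\|^2$.

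1. *Sweep.* For each $c$ in a fixed grid on $[-C,C]^3$, run projected gradient descent on $A$ from arbitrary scores in the box. Keep the iterate of least loss over all runs.
2. *Joint descent.* From that iterate, take $K$ projected gradient steps in all of $\theta$ to obtain $\widehat\theta$.

Appendix A.1 specifies the grid, the step sizes, and the sweep length. None of them depends on $\epsilon$. A single joint run would not suffice, because the loss can have nonoptimal stationary points (Anonymous, 2027, Proposition B.10).

**Algorithm 1: frozen policy improvement on a balanced context.** The inputs are a checkpoint $\widehat\theta$, an even trajectory length $m$, a count $k$, a depth $L$, and a confidence level $\delta$. Write $\widehat\gamma=\gamma(\widehat\theta)$.

1. Collect $m$ transitions. Check that every pair has at least $k$ visits in each half of the trajectory, that $\widehat c_p<0<\widehat c_r$, and that $0<\widehat\gamma<1$. If a check fails, return any policy with $\widehat C=2B$.
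2. For $x\in[n]$ and $i\le k$, let $R_{x,i}$ be the reward at the $i$th visit to $x$ in the first half. Let $S_{x,i}$ be the successor at its $i$th visit in the second half.
3. Set $Q_0=0$. For $\ell<L$, let $\pi_\ell$ be greedy for $Q_\ell$ and compute
$$\mathcal D_\ell=\big\{\big(x,\ \nu R_{x,i},\ (S_{x,i},\pi_\ell(S_{x,i}))\big)\big\}_{x,i},\qquad Q_{\ell+1}=\Pi_BG_{\widehat\theta}(\mathcal D_\ell,Q_\ell).$$
4. Return a policy $\widehat\pi$ greedy for $Q_L$, together with the certificate below.

**The certificate.** Let $\widehat r(x)$ be the mean of the $R_{x,i}$ and $\widehat P(\cdot\mid x)$ the empirical law of the $S_{x,i}$. Define

$$(\widehat Tq)(x)=\widehat r(x)+\widehat\gamma\sum_s\widehat P(s\mid x)\max_aq(s,a),\qquad q_\ell=\frac{-\widehat c_p}{\nu\widehat c_r}\,Q_\ell.$$

If $\|\widehat Tq_L-q_L\|_\infty>R/k$, set $\widehat C=2B$. Otherwise, with $\iota=\log(96n/\delta)$, set

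$$\widehat C=2R\left|\frac1{1-\widehat\gamma}-\frac1{1-\gamma}\right|+77R\sqrt{\frac{\iota}{(1-\widehat\gamma)^3k}}.\tag{4}$$

### 3.2 Assumptions

**Assumption 3.1 (Covered behavior).** Given pretraining, $(X_t)$ is an irreducible homogeneous Markov chain whose stationary probabilities are at least $\mu_0$. From any start, the expected first time $t\ge1$ at which it visits any given pair is at most $t_{\rm hit}$.

**Assumption 3.2 (Labels).** The examples are i.i.d. with $Y_i=G_{\theta^\star}(U_i)+\zeta_i$, $\mathbb E[\zeta_i\mid U_i]=0$, and $\|\zeta_i\|\le\sigma$.

**Assumption 3.3 (Identification).** For some $\lambda>0$ and all $\theta\in\Theta$,
$$\mathbb E\|G_\theta(U)-G_{\theta^\star}(U)\|^2\ge\lambda\|\theta-\theta^\star\|^2.$$

Let $J_\theta(U)$ be the Jacobian of $G_\theta(U)$ in $\theta$, and put

$$\Sigma=\mathbb E[J_{\theta^\star}^\top J_{\theta^\star}],\qquad v=g^\top\Sigma^{-1}g=\max_{e\ne0}\frac{(g^\top e)^2}{e^\top\Sigma e}.$$

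By compactness, Assumption 3.3 says only that $\Sigma$ is invertible and that no other parameter reproduces the teacher almost surely.

The hypotheses of Anonymous (2027, Theorem 4.1) imply all three assumptions. Lemma B.1 shows this for the behavior. The next proposition shows it for the inputs and also covers a law with no probes.

**Proposition 3.4 (Identifying laws).**

(a) *If each probe of Anonymous (2027) has mass at least $p_{\min}$, then Assumption 3.3 holds and $v\le2/(np_{\min}B^2)$.*

(b) *Let the addresses $(x_t,y_t)_{t<h}$ have any law with the following two properties. Some $y_t$ differs from $x_t$ with probability at least $p_0>0$. The graph on $[n]$ that joins two addresses when both occur among the $x_t$ with probability at least $p_0$ is connected. Independently draw $r$ uniformly from $[-R,R]^n$ and $Q$ uniformly from $[-B,B]^n$, and set $R_{t+1}=r(x_t)$. Then Assumption 3.3 holds with $\lambda=R^2/(6\Gamma^2)$, and $v\le18\Gamma^2/B^2$. Here $\Gamma\ge1$ is polynomial in $n,h,1/p_0,e^{M_A},C,1/\tau$ and does not depend on $\gamma$.*

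Part (b) covers ordinary trajectories of any length $h\ge2$ from an irreducible behavior chain with a fully supported start.

## 4 MAIN RESULTS

**Theorem 4.1 (Policy improvement and sample complexity).** *Fix any $\tau\in(0,M_A)$, $0<\delta\le1/4$, and $0<\epsilon<2B$.*

(i) *Under (1) alone, for any behavior rule and any checkpoint chosen before deployment, Algorithm 1 satisfies $D(\widehat\pi)\le\widehat C$ with probability at least $1-\delta/3$.*

(ii) *Suppose also that Assumptions 3.1–3.3 hold, and train as in Section 3.1. Take $k=\lceil2\cdot10^5R^2\iota/((1-\gamma)^3\epsilon^2)\rceil$ and*

$$N\ge N_0+2^{14}\,\frac{\sigma^2vR^2}{(1-\gamma)^4\epsilon^2}\log\frac{24}\delta,\qquad m\ge\frac{4k}{\mu_0}+4t_{\rm hit}\log\frac{17n}\delta,\tag{5}$$

$$K\ge\frac{2\Lambda}\lambda\log\frac{32R}{(1-\gamma)^2\epsilon},\qquad L\ge\frac2\omega\log\frac{12k}{\omega(1-\gamma)}.\tag{6}$$

*Then $D(\widehat\pi)\le\widehat C\le\epsilon$ with probability at least $1-\delta$.*

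*Here $\Lambda=O(1+nC^2B^2+\sigma^2)$ is the smoothness constant of Appendix A.1. The threshold $N_0$ and the total number of sweep steps do not depend on $\epsilon$. They are polynomial in $n$, $C$, $\Lambda$, $e^{M_A}$, $\log(1/\delta)$, and the reciprocals of $\lambda$, $\varrho_0$, $M_A-\tau$, and $C-1$.*

By Proposition 3.4, the leading training term scales as $\sigma^2(1-\gamma)^{-2}\epsilon^{-2}$ for both probes and ordinary trajectories.

A learner who is told the teacher needs no examples. The training lower bound therefore concerns a learner who must obtain the update rule, including its exact discount, from the labels.

**Theorem 4.2 (Necessary samples).** *There is a universal $c_0>0$ such that the following hold for $\delta\le1/4$ and every learner that returns a deterministic policy.*

(i) *Let $|\mathcal S|,|\mathcal A|\ge2$ and $\sigma>0$. Fix any input law satisfying Assumption 3.3 and any $e\in\mathbb R^p$ with $g^\top e=1$. For all sufficiently small $\epsilon$, there are a pair $(P,r)$, a teacher $\theta'=\theta^\star+te$ with $t=O(\epsilon)$, and label laws satisfying Assumption 3.2 for $\theta^\star$ and $\theta'$, with the following property. If under each teacher the learner is $\epsilon$-optimal at that teacher's effective discount with probability $1-\delta$, then, even when $(P,r)$ is known,*
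$$N\ge c_0\,\frac{\sigma^2R^2}{(e^\top\Sigma e)(1-\gamma)^4\epsilon^2}\log\frac1\delta.$$

(ii) *Let $n\ge6$ be even, $\gamma\ge1/2$, $\mu_0\le1/(5n)$, and $\epsilon\le B/12$. There is a family of tasks with $n$ pairs and a common behavior policy, satisfying Assumption 3.1 with $t_{\rm hit}=O(1/(\mu_0(1-\gamma)))$, on which $\epsilon$-optimality with probability $1-\delta$ requires*
$$m\ge c_0\,\frac{R^2}{\mu_0(1-\gamma)^3\epsilon^2}\log\frac n\delta,$$
*even when the teacher is known.*

Choosing $e=\Sigma^{-1}g/v$ gives $e^\top\Sigma e=1/v$. Part (i) then matches the leading training term in (5) up to a universal constant, separately for every input law. Remark B.2 checks that our procedure, with one common tuning, succeeds under both teachers.

Choosing $e$ along $c_s$ changes only the discount and gives $e^\top\Sigma e\le nB^2$. Thus no identifying law improves on order $\sigma^2/(n(1-\gamma)^2\epsilon^2)$, even if the rest of the teacher is known.

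On the tasks of part (ii), the hitting-time term in (5) is at most a constant times the first term. The whole deployment budget is therefore tight on that family.

## 5 PROOF OUTLINE

**Training finds the teacher's neighborhood and then estimates one scalar.** With the correct coefficients, each output is linear-fractional in $e^A$. This gives a potential that controls gradient descent on the scores. The sweep contains nearly correct coefficients, so it reaches a ball on which the loss is strongly convex. Joint descent then estimates $g^\top\theta^\star$ at the rate $\sigma\sqrt{v/N}$ (Proposition A.2).

**The learned block solves an empirical MDP.** After rescaling, one call is $q\mapsto q-\widehat c_pW(\widehat Tq-q)$, where $W$ is the attention matrix. The fixed point of $\widehat T$ is a fixed point of this map for every $W$. On a balanced context, the teacher's $W$ is a multiple of the identity plus an averaging matrix. The map then contracts in a norm built from the span and the mean, and so does the map of every nearby checkpoint (Proposition A.3).

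**Certification takes place at the learned discount.** We apply the planning theorem at $\widehat\gamma$ and change the discount once, in the true MDP (Appendix A.3).

**Neither sample can replace the other.** A two-state task can make the best action depend on a small change in the discount, which only labels reveal. It can also make that action depend on a transition probability, which only deployment reveals (Appendix B.3).

## 6 CONCLUSION

For this block, the pretraining cost of an accurate policy is the cost of estimating the effective discount. The deployment cost is that of the best tabular learner. Neither probes nor a score margin is needed.

The results are theoretical and concern the structured tabular architecture. The threshold $N_0$ and the sweep are large polynomials, and they can exceed the fixed costs of the probe curriculum. Optimality in $N$ is asymptotic in $\epsilon$. Removal of the margin relies on balancing the context, and we do not claim it for raw trajectories.

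## A PROOF OF THE MAIN THEOREM

### A.1 Training on an identifying law

We allow any teacher $\theta^\circ=(A^\circ,c^\circ)$ in the interior of $\Theta$ for which Assumptions 3.2 and 3.3 hold, and any fixed $g$ with $\|g\|\le\sqrt2$. In this subsection, $\Sigma$ and $v$ are computed at $\theta^\circ$. Put

$$\widehat F(\theta)=\mathcal L(\theta)-\frac1{2N}\sum_i\|\zeta_i\|^2,\qquad F(\theta)=\mathbb E\widehat F(\theta)=\tfrac12\mathbb E\|G_\theta-G_{\theta^\circ}\|^2.$$

Training on $\mathcal L$ is the same as training on $\widehat F$. Identification gives $\nabla^2F(\theta^\circ)=\Sigma\succeq\lambda I$.

Let $\Lambda\ge1$ bound $\|J_\theta\|^2$, the absolute value of $\frac12\|G_\theta(U)-Y\|^2-\frac12\|\zeta\|^2$, and the norms of its first three derivatives. The bound is taken uniformly over examples and over $\theta,\theta^\circ\in\Theta$. In particular, $\lambda\le\Lambda$.

To see the size of $\Lambda$, note that the bracket in (2) is linear in $c$ and bounded by $3CB$. Score derivatives of its softmax average are joint cumulants of the bracket and the score perturbations. Each output therefore has derivatives of orders one to three of size $O(CB)$ in unit directions, whatever the record length. So $\Lambda=O(1+nC^2B^2+\sigma^2)$ suffices.

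Set

$$\chi=e^{2M_A},\qquad\varrho=\tfrac12\min\big\{\varrho_0,\ M_A-\tau,\ C-1,\ \tfrac12(\lambda/\Lambda)^{3/2}\big\},\qquad\xi=\frac{\lambda\varrho^2}{12\chi^2\sqrt p}.$$

The sweep uses a $(\xi/\Lambda)$-net of $[-C,C]^3$, which has $O((C\Lambda/\xi)^3)$ points. Each run takes $K_A=\lceil p\Lambda^2/\xi^2\rceil$ steps of size $\eta=\xi/\Lambda^2$. Joint descent uses step size $1/\Lambda$.

**Lemma A.1 (A potential for the scores).** *Let $\phi(d)=d+e^{-d}-1$ and $\Phi(A)=\sum_{x,\,u<n}\phi(A_{xu}-A^\circ_{xu})$. Throughout the score box,*
$$\langle\nabla_AF(A,c^\circ),\nabla\Phi(A)\rangle\ge2F(A,c^\circ)/\chi.$$

*Proof.* Fix an input and a row $x$. Let $z_t$ be the bracket in (2) at $c^\circ$, and let $d_t=A_{x,x_t}-A^\circ_{x,x_t}$. Write $f=\sum_tw_tz_t$ and let $Z$ be the softmax denominator. Denote their values at $A^\circ$ by $f^\circ$ and $Z^\circ$.

We have $\partial f/\partial A_{xu}=\sum_{t:x_t=u}w_t(z_t-f)$ and $w_te^{-d_t}=(Z^\circ/Z)w_t^\circ$. Tokens with $x_t=n$ have $\phi'(d_t)=0$, so they may be included in the sum

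$$\langle\nabla_Af,\nabla\Phi\rangle=\sum_tw_t(z_t-f)(1-e^{-d_t})=\frac{Z^\circ}Z(f-f^\circ).$$

Multiply by $f-f^\circ$, use $Z^\circ/Z\ge1/\chi$, sum over rows, and take expectations. ∎

**Proposition A.2 (Training accuracy).** *Suppose the closed ball $\mathcal B$ of radius $\varrho$ about $\theta^\circ$ lies in $\Theta$. There is a threshold*
$$N_0=O\Big(\frac{\Lambda^2}{\xi^2}\Big[p\log\Big(2+\frac{\Lambda\operatorname{diam}\Theta}\xi\Big)+\log\frac1\delta\Big]\Big)$$
*such that for $N\ge N_0$, with probability at least $1-\delta/3$ and for all initial scores,*
$$\widehat\theta\in\mathcal B,\qquad|g^\top(\widehat\theta-\theta^\circ)|\le4\sigma\sqrt{\frac{v\log(24/\delta)}N}+e^{-\lambda K/(2\Lambda)}.$$

*Proof.* **Sample events.** Apply Hoeffding's inequality on a $\xi/(8\Lambda)$-net of $\Theta$ and a $1/4$-net of the unit sphere. Both $\widehat F-F$ and its gradient are $2\Lambda$-Lipschitz. Hence, except with probability $\delta/12$,

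$$\sup_\Theta|\widehat F-F|\le\xi,\qquad\sup_\Theta\|\nabla\widehat F-\nabla F\|\le\xi,\qquad\|\nabla^2\widehat F(\theta^\circ)-\Sigma\|\le\xi.\tag{7}$$

Write $J_i=J_{\theta^\circ}(U_i)$ and $z=-\nabla\widehat F(\theta^\circ)=N^{-1}\sum_iJ_i^\top\zeta_i$. Since $\|\Sigma^{-1}g\|^2\le v/\lambda$, the variables $\|J_i\Sigma^{-1}g\|^2$ lie in $[0,\Lambda v/\lambda]$. Their mean is $v$, so their average exceeds $2v$ with probability at most $e^{-2N\lambda^2/\Lambda^2}\le\delta/12$.

Outside two further events of probability $\delta/12$ each,

$$|g^\top\Sigma^{-1}z|\le2\sigma\sqrt{\frac{v\log(24/\delta)}N},\qquad\|z\|\le\sigma\sqrt{\frac{2\Lambda\log(24/\delta)}N}.\tag{8}$$

The first bound is Hoeffding's inequality conditional on the inputs. The second is its Hilbert-space form (Pinelis, 1994): a sum of $N$ independent centered vectors of norm at most $b$ has norm above $t$ with probability at most $2e^{-t^2/(2Nb^2)}$. The rest of the proof is deterministic.

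**The sweep.** Consider a run with $\|c-c^\circ\|\le\xi/\Lambda$ and iterates $A_j$. By (7), its gradients are within $2\xi$ of $\nabla_AF(A_j,c^\circ)$.

On the box, $0\le\Phi\le\chi p$ and $\|\nabla\Phi\|\le\chi\sqrt p$. A step has length at most $\eta\Lambda\le1$, so $\phi''\le3\chi$ along it. Projection moves each coordinate toward its teacher value without crossing it, so it cannot increase $\Phi$. Taylor's theorem and Lemma A.1 give

$$\Phi(A_{j+1})\le\Phi(A_j)-\frac{2\eta}\chi F(A_j,c^\circ)+2\eta\chi\sqrt p\,\xi+2\chi\eta^2\Lambda^2.$$

Sum over $j<K_A$, using $\eta\Lambda^2=\xi$ and $p/(\eta K_A)\le\xi$. Some iterate then has $F(A_j,c^\circ)\le\frac52\chi^2\sqrt p\,\xi$.

Replacing $c^\circ$ by $c$ costs at most $\xi$, and selecting by empirical loss costs at most $2\xi$. The selected point thus has $F\le6\chi^2\sqrt p\,\xi=\lambda\varrho^2/2$. By identification, it lies in $\mathcal B$.

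**Joint descent.** On $\mathcal B$,

$$\|\nabla^2\widehat F-\Sigma\|\le\xi+\Lambda\varrho\le2\Lambda\varrho\le\frac{\lambda^{3/2}}{2\sqrt\Lambda}\le\frac\lambda2.\tag{9}$$

The map $\theta\mapsto\theta-\nabla\widehat F(\theta)/\Lambda$ is therefore $(1-\lambda/(2\Lambda))$-Lipschitz on $\mathcal B$. It moves the center by at most $\xi/\Lambda\le\lambda\varrho/(2\Lambda)$, so it maps $\mathcal B$ into itself and projection is inactive. Its fixed point $\widetilde\theta$ satisfies $\nabla\widehat F(\widetilde\theta)=0$. Since $\varrho\le1/4$,

$$|g^\top(\widehat\theta-\widetilde\theta)|\le2\sqrt2\,\varrho\,e^{-\lambda K/(2\Lambda)}\le e^{-\lambda K/(2\Lambda)}.$$

Let $\bar\Sigma$ be the average Hessian of $\widehat F$ on the segment from $\theta^\circ$ to $\widetilde\theta$. Then $\bar\Sigma(\widetilde\theta-\theta^\circ)=z$, so $\|\widetilde\theta-\theta^\circ\|\le2\|z\|/\lambda$ and

$$g^\top(\widetilde\theta-\theta^\circ)=g^\top\Sigma^{-1}z+g^\top\Sigma^{-1}(\Sigma-\bar\Sigma)(\widetilde\theta-\theta^\circ).$$

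By (9), the last term is at most $\sqrt{v/\Lambda}\,\|z\|$ in absolute value. Now apply (8) and $2+\sqrt2<4$. ∎

### A.2 Convergence of the learned block at every positive score

**Proposition A.3.** *Suppose $\|\widehat\theta-\theta^\star\|\le\varrho_0$. Then the parameter checks in Algorithm 1 pass and $1-\widehat\gamma\ge(1-\gamma)/2$. For every array $(R_{x,i},S_{x,i})$, clipping is never active and*
$$\|\widehat Tq_\ell-q_\ell\|_\infty\le\frac{12B}\omega e^{-\omega\ell/2}\qquad(\ell\ge0).$$

*Proof.* Drop the hats on $A$ and $c$, and put $\alpha=-c_p$. Since $\varrho_0\le\min\{\gamma/2,(1-\gamma)/144\}$, we have $\alpha\ge3/4$, $0<c_r/\alpha\le2$, and $c_s>0$. Equation (3) gives $|\widehat\gamma-\gamma|\le2\varrho_0$. This proves the first claims. It also shows that the fixed point $\widehat Q$ of $\widehat T$ has $\|\widehat Q\|_\infty\le2B$.

**The recursion.** First omit clipping. Every address has $k$ tokens, so query $x$ gives address $u$ the total weight $W_{xu}=e^{A_{xu}}/\sum_{u'}e^{A_{xu'}}$. Substituting $Q_\ell=(\nu c_r/\alpha)q_\ell$ in (2) yields

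$$q_{\ell+1}=q_\ell+\alpha W(\widehat Tq_\ell-q_\ell).$$

Put $z_\ell=q_\ell-\widehat Q$. The difference $\max_aq_\ell(s,a)-\max_a\widehat Q(s,a)$ is a convex combination of the entries $z_\ell(s,\cdot)$. Hence, for some row-stochastic $P_\ell$,

$$z_{\ell+1}=M_\ell z_\ell,\qquad M_\ell=I-\alpha W+c_sWP_\ell.$$

**A contracting norm.** Let $\bar z$ be the mean of the coordinates of $z$ and let $\operatorname{sp}(z)=\max z-\min z$. Define $\|z\|_\ast=\operatorname{sp}(z)+\omega|\bar z|$. Because $\|z\|_\infty\le\operatorname{sp}(z)+|\bar z|$ and $\omega\le1/2$,

$$\omega\|z\|_\infty\le\|z\|_\ast\le3\|z\|_\infty.$$

The teacher has $W^\star=\beta I+(1-\beta)\mathbf 1\mathbf 1^\top/n$, as in the example of Anonymous (2027, Proposition B.21). Set $M^\star_\ell=I-W^\star+\gamma W^\star P_\ell$. Up to a constant vector, $M_\ell^\star z$ equals $(1-\beta)z+\beta\gamma P_\ell z$. Its span is thus at most $(1-2\omega)\operatorname{sp}(z)$.

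Since $W^\star$ preserves means, the mean of $M^\star_\ell z$ is $\gamma\overline{P_\ell z}$, whose absolute value is at most $\gamma(\operatorname{sp}(z)+|\bar z|)$. Using $\gamma\le1-\omega$, we obtain

$$\|M^\star_\ell z\|_\ast\le(1-\omega)\|z\|_\ast.$$

**The learned weights.** Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|W-W^\star\|_\infty\le2\varrho_0$. Consequently,

$$\|M_\ell-M_\ell^\star\|_\infty\le|\alpha-1|+|c_s-\gamma|+2\|W-W^\star\|_\infty\le6\varrho_0.$$

It follows that $\|M_\ell z\|_\ast\le(1-\omega+18\varrho_0/\omega)\|z\|_\ast\le(1-\omega/2)\|z\|_\ast$. Starting from $\|z_0\|_\ast\le6B$ gives $\|z_\ell\|_\infty\le(6B/\omega)e^{-\omega\ell/2}$.

Thus $\|Q_\ell\|_\infty\le2\nu(2B+6B/\omega)\le B$, and the clipped and unclipped iterations coincide. Finally, $\|\widehat Tq_\ell-q_\ell\|_\infty\le2\|z_\ell\|_\infty$. ∎

### A.3 Validity of the certificate

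We use the main discounted result of Zurek & Chen (2026).

**Theorem A.4 (Zurek and Chen).** *Consider an MDP with $n$ pairs, known rewards in $[0,1]$, and discount $\gamma'\in(0,1)$. Estimate its kernel from $k$ independent successors per pair, independently across pairs. For $u\in(0,1)$, with probability at least $1-u$, every policy whose gap in the empirical MDP is at most $1/((1-\gamma')k)$ has true gap at most*
$$37\sqrt{\frac{\log(16n/u)}{(1-\gamma')^3k}}.$$

Their paper assumes at least two states. With one state the statement is immediate, because the two kernels coincide.

*Proof of Theorem 4.1(i).* Condition on pretraining. We may assume that the parameter checks pass, since $2B$ is always a valid certificate.

**Rewards.** Whether time $t$ is among the first $k$ visits to $x$ is $\mathcal H_t$-measurable. Apply the Azuma–Hoeffding inequality to these visits. Except with probability $\delta/6$, whenever the visit check passes,

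$$\|\widehat r-r\|_\infty\le R\sqrt{2\log(12n/\delta)/k}.\tag{10}$$

**Successors.** Condition on $\mathcal H_{m/2}$, which fixes $\widehat r$ (set to zero where it is undefined). Complete any missing $S_{x,i}$ by independent draws from $P(\cdot\mid x)$.

Fix an array $(s_{x,i})$ with all $P(s_{x,i}\mid x)>0$. Take the product of $\mathbf 1\{S_{x,i}=s_{x,i}\}/P(s_{x,i}\mid x)$ over the entries revealed so far. By (1), this is a martingale of mean one. The completed array therefore equals $(s_{x,i})$ with probability $\prod_{x,i}P(s_{x,i}\mid x)$, so it has the independent law required by Theorem A.4.

**Planning.** Suppose the residual check passes. Since $\widehat\pi$ is greedy for $q_L$, its empirical Bellman operator agrees with $\widehat T$ at $q_L$. The fixed points of both operators are then within $R/((1-\widehat\gamma)k)$ of $q_L$. So the empirical gap of $\widehat\pi$ is at most $2R/((1-\widehat\gamma)k)$.

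Apply Theorem A.4 with rewards $(\widehat r+R)/(2R)$, discount $\widehat\gamma$, and $u=\delta/6$. On its event, the gap of $\widehat\pi$ in the MDP $(P,\widehat r,\widehat\gamma)$ is at most $74R\sqrt{\iota/((1-\widehat\gamma)^3k)}$.

**Changing rewards and discount.** The values of any policy in $(P,r,\gamma)$ and $(P,\widehat r,\widehat\gamma)$ differ by at most

$$R\sum_{t\ge0}|\gamma^t-\widehat\gamma^t|+\frac{\|\widehat r-r\|_\infty}{1-\widehat\gamma}=R\left|\frac1{1-\widehat\gamma}-\frac1{1-\gamma}\right|+\frac{\|\widehat r-r\|_\infty}{1-\widehat\gamma}.$$

The gap increases by at most twice this amount. Combining (10) with $74+2\sqrt2<77$ gives $D(\widehat\pi)\le\widehat C$. ∎

### A.4 Combining the budgets

*Proof of Theorem 4.1(ii).* Intersect the events of part (i), Proposition A.2 at $\theta^\circ=\theta^\star$, and Lemma B.1 below. Each fails with probability at most $\delta/3$.

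On the intersection, the visit check passes and Proposition A.3 applies. The choice of $L$ makes the residual at most $R/k$, so $\widehat C$ is given by (4).

Put $\Delta=(1-\gamma)^2\epsilon/(8R)$. The choices of $N$ and $K$ make each error term in Proposition A.2 at most $\Delta/4$. Equation (3) then gives $|\widehat\gamma-\gamma|\le\Delta$. Since $1-\widehat\gamma\ge(1-\gamma)/2$,

$$\widehat C\le\frac{4R\Delta}{(1-\gamma)^2}+77R\sqrt{\frac{8\iota}{(1-\gamma)^3k}}\le\frac\epsilon2+\frac\epsilon2.\qquad∎$$

## B SUPPORTING RESULTS

### B.1 Visit counts

**Lemma B.1.** *Under Assumption 3.1 and the bound on $m$ in (5), the visit check passes with probability at least $1-\delta/3$. Moreover, a chain with stationary masses at least $\mu_0$ and worst-case total-variation distance at most $C_{\rm mix}r_{\rm mix}^t$ for all $t\ge0$ satisfies Assumption 3.1 with $t_{\rm hit}=2H/\mu_0$, where $H=C_{\rm mix}/(1-r_{\rm mix})$.*

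*Proof.* We use Kac's moment argument. Let $T=\min\{t\ge1:X_t=x\}$. The inequality $T^j\le j\sum_{i<T}(T-i)^{j-1}$ and the Markov property give, by induction, $\mathbb E_yT^j\le j!\,t_{\rm hit}^{j-1}\mathbb E_yT$. Summing the exponential series yields

$$\mathbb E_ye^{T/(2t_{\rm hit})}\le1+\mathbb E_yT/t_{\rm hit}\le e^{\mathbb E_yT/t_{\rm hit}}.$$

Mean return times are at most $1/\mu_0$. By the strong Markov property, the time $T_k$ of the $k$th visit satisfies, from any start,

$$\mathbb P(T_k\ge m/2)\le\exp\Big(1+\frac k{\mu_0t_{\rm hit}}-\frac m{4t_{\rm hit}}\Big)\le\frac\delta{6n}.$$

A union bound over pairs and halves proves the first claim.

For the second, let $\mu$ be the stationary law and put $f(y)=\sum_{t\ge0}(\mathbb P_y(X_t=x)-\mu(x))$. Then $|f|\le H$. Optional stopping in the Poisson equation gives $\mu(x)\mathbb E_yT=f(x)-f(y)\le2H$ for $y\ne x$. For $y=x$, use $\mathbb E_xT=1/\mu(x)$ and $H\ge1/2$. ∎

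### B.2 Identifying laws

*Proof of Proposition 3.4.* (a) Anonymous (2027, Proposition B.4) proves $\|\theta-\theta^\star\|^2\le C_{\rm id}\sum_U\|G_\theta(U)-G_{\theta^\star}(U)\|^2$ on $\Theta$, where the sum runs over the probes and $C_{\rm id}<\infty$. So $\lambda=p_{\min}/C_{\rm id}$ works.

Two of the probes have increments $Bc_p\mathbf 1$ and $Bc_s\mathbf 1$. Thus $e^\top\Sigma e\ge np_{\min}B^2(e_p^2+e_s^2)$, whereas $(g^\top e)^2\le2(e_p^2+e_s^2)$.

(b) Let $W_{xu}=\sum_{t:x_t=u}w_t^A(x)$, and let $W^\star$ be the same matrix for the teacher. Let $T$ be the record's empirical successor matrix, with identity rows at absent addresses. Then
$$G_\theta-Q=c_rWr+W(c_pI+c_sT)Q.$$

Write $[M]=(\mathbb E\|M\|_F^2)^{1/2}$ and $(\Delta_r,\Delta_p,\Delta_s)=c-c^\star$. Independence gives

$$\mathcal E^2:=\mathbb E\|G_\theta-G_{\theta^\star}\|^2=\tfrac13(R^2e_1^2+B^2e_2^2),$$
$$e_1=[c_rW-W^\star],\qquad e_2=[W(c_pI+c_sT)-W^\star(\gamma T-I)].$$

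If every row of an $n\times n$ matrix sums to $b$, its Frobenius norm is at least $|b|$. Hence $|\Delta_r|\le e_1$ and $|\Delta_p+\Delta_s|\le e_2$. Since $\|W\|_F\le\sqrt n$, we also have $e_3:=[W-W^\star]\le2\sqrt n\,e_1$.

*Scores.* Put $d=A-A^\star$. When $u$ and $u'$ both occur in the record,

$$d_{xu}-d_{xu'}=\log(W_{xu}/W^\star_{xu})-\log(W_{xu'}/W^\star_{xu'}).$$

All four weights are at least $1/(\chi h)$. Along each edge of the graph we therefore get $|d_{xu}-d_{xu'}|\le2\chi he_3/\sqrt{p_0}$. Following a path to address $n$, where $d_{xn}=0$, gives $|d_{xu}|\le2n\chi he_3/\sqrt{p_0}$.

*Coefficients.* The matrix that defines $e_2$ equals

$$(W-W^\star)(c_pI+c_sT)+(\Delta_p+\Delta_s)W^\star+\Delta_sW^\star(T-I).$$

Since $\|T\|\le\sqrt n$, this gives $|\Delta_s|\,[W^\star(T-I)]\le2\sqrt n\,(e_2+Ce_3)$.

Let $D_1$ be the diagonal matrix of address counts. Then $W^\star=D_2^{-1}((e^\tau-1)I+\mathbf 1\mathbf 1^\top)D_1$, where $D_2$ is positive diagonal with entries at most $he^\tau$. If some $y_t\ne x_t$, then $D_1(T-I)$ is a nonzero integer matrix. Hence $[W^\star(T-I)]\ge\sqrt{p_0}\,(1-e^{-\tau})/h$. This bounds $\Delta_s$, and with it $\Delta_p$.

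Altogether, $\|\theta-\theta^\star\|\le\Gamma(e_1+e_2)\le\sqrt6\,\Gamma\mathcal E/R$ for some $\Gamma$ as stated, which gives $\lambda$. Finally,

$$|g^\top(\theta-\theta^\star)|\le|\Delta_p+\Delta_s|+(1-\gamma)|\Delta_p|\le(\sqrt3+\sqrt6\,\Gamma)\mathcal E/B.$$

Letting $\theta\to\theta^\star$ along each direction gives $v\le18\Gamma^2/B^2$. ∎

### B.3 Lower bounds

*Proof of Theorem 4.2.* Suppose an event has probability at least $3/4$ under $\mathbb P$ and at most $u\le1/4$ under $\mathbb P'$. Data processing gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\tfrac34\log(1/u)-\log2\ge\tfrac14\log(1/u).\tag{11}$$

Both parts use a recurrent version of the example of Azar et al. (2013). In state 1, action 0 pays $\rho$ and stays. Each action $j\ge1$ pays $R$ and moves to state 2 with probability $q_j$, staying otherwise. In state 2, every action pays zero and returns to state 1 with probability $1-\gamma$. Any further states are copies of state 2, entered uniformly.

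At discount $\gamma'$, the value at state 1 is $\rho/(1-\gamma')$ under action 0. Under action $j\ge1$ it is

$$\frac{R\,f(\gamma',q_j)}{1-\gamma'},\qquad f(\gamma',q)=\frac{1-\gamma\gamma'}{1-\gamma\gamma'+\gamma'q}.$$

**(i) Training.** Set all $q_j=1-\gamma$ and $t=20(1-\gamma)^2\epsilon/R$. By (3), the discount $\gamma'=\gamma(\theta')$ satisfies $\gamma'-\gamma=t(1+o(1))$ as $\epsilon\to0$. At $(\gamma,1-\gamma)$, the derivative of $f$ in its first argument is

$$-\frac1{(1-\gamma)(1+2\gamma)^2}<-\frac1{9(1-\gamma)}.$$

Choose $\rho/R$ midway between $f(\gamma,1-\gamma)$ and $f(\gamma',1-\gamma)$. Action 0 is then optimal at $\gamma'$ and suboptimal at $\gamma$. In either case the wrong choice loses at least $(10/9-o(1))\epsilon$, which exceeds $\epsilon$ for small $\epsilon$. A successful learner therefore distinguishes the two teachers.

For an input $U$, let $d(U)$ be the distance between the two teacher outputs. For small $\epsilon$, we have $d(U)\le\sigma/2$ for all $U$. If $d(U)=0$, use noiseless labels. Otherwise, let the label be one of the two points on the line through these outputs at distance $\sigma/2$ from their midpoint.

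Giving these two points the probabilities $\frac12\pm y$, with $y=d(U)/(2\sigma)\le1/4$, produces either teacher's output as the mean. The noise has norm at most $\sigma$. The conditional divergence between the two label laws is

$$2y\log\frac{1+2y}{1-2y}\le16y^2=\frac{4d(U)^2}{\sigma^2}.$$

Deployment data have the same law under both teachers. Since $\mathbb E\,d(U)^2=(1+o(1))t^2e^\top\Sigma e$, the total divergence is at most $5Nt^2e^\top\Sigma e/\sigma^2$ for small $\epsilon$. Apply (11) with $u=\delta$.

**(ii) Deployment.** Use two states and actions $0,\dots,J$, so that $n=2(J+1)$ and $J\ge2$. Start in state 1, and set $\rho=0$ and $t=6\epsilon/B\le1/2$. In task $i\in\{1,\dots,J\}$, let $q_i=(1-t)(1-\gamma)$ and $q_j=1-\gamma$ for $j\ne i$. Any choice other than action $i$ at state 1 loses at least

$$\frac{B\gamma(1+\gamma)t}{(1+2\gamma)^2}\ge\frac{3Bt}{16}>\epsilon.$$

In state 1, the behavior plays each $j\ge1$ with probability $5\mu_0$ and action 0 otherwise. In state 2 it is uniform. The ratio of the stationary masses of states 2 and 1 lies in $[5\mu_0J/2,\,1/2]$. State 1 thus has mass at least $2/3$, and every pair has mass at least $\mu_0$.

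A given pair at state 1 is chosen within $O(1/\mu_0)$ visits to that state on average, and these visits are separated by mean time $O(1/(1-\gamma))$. A given pair at state 2 takes $J+1$ visits on average, separated by mean time $O(1/(\mu_0J(1-\gamma)))$. This proves the bound on $t_{\rm hit}$.

Under task 1, a successful learner returns some action $j\ge2$ with probability at most $\delta/(J-1)$. Under task $j$ it returns that action with probability at least $3/4$. These two tasks differ at two pairs, each visited at most $5\mu_0m$ times in expectation. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\le30m\mu_0(1-\gamma)t^2.$$

Apply (11) and $\log((J-1)/\delta)\ge\frac25\log(n/\delta)$. ∎

**Remark B.2 (One tuning serves both teachers).** Assumption 3.3 persists, with constant $\lambda/4$, for all teachers $\theta^\circ$ close enough to $\theta^\star$. To see this, fix a small $d_0>0$ and use the $L^2$ norm over inputs.

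If $\|\theta-\theta^\circ\|\le d_0$, Taylor's theorem gives
$$\|G_\theta-G_{\theta^\circ}\|_{L^2}\ge\big(\sqrt\lambda-O(d_0+\|\theta^\circ-\theta^\star\|)\big)\|\theta-\theta^\circ\|.$$
Otherwise, the triangle inequality gives the lower bound $\sqrt\lambda\,\|\theta-\theta^\circ\|-O(\|\theta^\circ-\theta^\star\|)$. Both bounds are at least $\frac12\sqrt\lambda\,\|\theta-\theta^\circ\|$ when $\theta^\circ$ is close to $\theta^\star$.

Now tune the training with $\lambda/4$. For small $\epsilon$, Proposition A.2 applies to $\theta'$ with $g$ defined from $\gamma(\theta')$, and the corresponding inverse information tends to $v$. The checkpoint lies within $\varrho_0$ of $\theta^\star$, so Proposition A.3 applies unchanged. Appendix A.3 holds for any task discount.

After $N$ and $k$ are multiplied by a universal constant and $m$, $K$, and $L$ are adjusted accordingly, one procedure returns an $\epsilon$-optimal policy under both teachers. It uses the exact task discount only to report the certificate.
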